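# On maximal and maximum k-clubs in graphs without short cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-club is a set of vertices inducing a subgraph of diameter at most $k$. Mahdavi Pajouh and Balasundaram proved that testing inclusionwise maximality of a $k$-club is NP-complete. They also showed that it takes polynomial time if the graph has no induced asymmetric partitionable cycle on at most $2k+1$ vertices. We show that, for every fixed $k\ge3$, the problem remains NP-complete when such cycles are excluded up to $2k-1$ vertices. Their bound can therefore be lowered by at most one, unless P = NP. For bipartite graphs and fixed $k\ge3$ we determine the exact girth threshold: maximality testing is NP-complete for girth at least $2k-2$ and polynomial for girth at least $2k$. On the latter class, the maximum $k$-club problem is NP-hard for even $k\ge4$, polynomial for $k\ge5$ coprime to 6, and solvable in time $n^{O(\log\log n)}$ for odd multiples of 3.

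*Keywords:* $k$-club; maximality testing; girth; generalized polygon; computational complexity

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph of order $n$. We write $G[S]$ for the subgraph induced by $S\subseteq V$ and $d_G(u,v)$ for the distance between $u$ and $v$. The *girth* is the length of a shortest cycle. A *hole* is a chordless cycle of length at least 4, and a *diamond* is $K_4$ with one edge removed.

**Definition 1.** A set $S\subseteq V$ is a *$k$-clique* if its vertices are pairwise within distance $k$ in $G$. It is a *$k$-club* if they are pairwise within distance $k$ in $G[S]$.

Clubs model cohesive groups in networks [1]. The *maximum $k$-club problem* asks for a $k$-club of the largest cardinality $\bar\omega_k(G)$. In *$k$-club maximality testing* ($k$-CMT), the input is a graph and a nonempty $k$-club $D$, and the question is whether some $k$-club properly contains $D$. The difficulty is that an extension may exist even though no single vertex can be added. The following subgraphs, introduced in [2], are responsible for this behavior.

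**Definition 2.** An *asymmetric partitionable cycle* is a graph whose vertices are covered by two internally disjoint induced paths of different lengths with the same two nonadjacent ends. We denote by $\mathcal A_c$ the class of graphs with no induced asymmetric partitionable cycle on at most $c$ vertices.

Every hole of length at least 5 is an asymmetric partitionable cycle. Every asymmetric partitionable cycle has a spanning cycle and contains an induced path on four vertices.

### 1.1. Earlier work and contributions

The maximum $k$-club problem is NP-hard for every fixed $k$ [3,4]. On bipartite graphs it is NP-hard for $k\ge3$ [5] and polynomial for $k=2$ [6], although one additional vertex makes the case $k=2$ hard [7]. Golovach et al. [8] gave polynomial algorithms for several classes without *long* holes, including chordal bipartite and distance-hereditary graphs.

Mahdavi Pajouh and Balasundaram [2] proved that $k$-CMT is NP-complete for every fixed $k\ge2$, using graphs that contain triangles. They also showed that in $\mathcal A_{2k+1}$ every $k$-clique inducing a connected subgraph is a $k$-club. This makes $k$-CMT polynomial on $\mathcal A_{2k+1}$, and hence for girth at least $2k+2$. Shahinpour and Butenko [9] later gave a sufficient condition for maximality. Girth restrictions have been studied for a different problem, edge deletion into 2-clubs, which is hard at every fixed girth [10]. We know of no earlier hardness result for either of our problems near girth $2k$.

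We ask how far the hypothesis of [2] can be weakened. Section 2 shows that $k$-CMT is NP-complete on $\mathcal A_{2k-1}$ for fixed $k\ge3$. Section 3 proves hardness on bipartite graphs, and Section 4 gives the matching algorithm. Section 5 treats maximum cardinality. Table 1 summarizes the bipartite results, and Section 6 lists the cases that remain open.

**Table 1.** Complexity on bipartite graphs of girth at least $g$, for fixed $k\ge3$.

| Problem | $g=2k-2$ | $g=2k$ | $g=2k+2$ |
|---|---|---|---|
| $k$-CMT | NP-complete | polynomial | polynomial [2] |
| Maximum, $k$ even | NP-hard | NP-hard | polynomial |
| Maximum, $k\equiv3 \pmod 6$ | NP-hard | $n^{O(\log\log n)}$ | polynomial |
| Maximum, $k\equiv\pm1 \pmod 6$ | NP-hard | polynomial | polynomial |

A $k$-club that contains a cycle has girth at most $2k+1$, so reductions near this girth have very little room. Ours perturb subdivided complete bipartite graphs, whose girth is twice their diameter, in the vicinity of their branch vertices.

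## 2. NP-completeness without short asymmetric partitionable cycles

**Theorem 1.** *For every fixed $k\ge3$, $k$-CMT is NP-complete on $\mathcal A_{2k-1}$. If $k$ is even, it is NP-complete even on graphs with no induced diamond and no hole of length less than $2k$.*

Membership in NP is clear, here and in Section 3. All constructions below take polynomial time.

### 2.1. Hubs and threads

We build graphs from a simple bipartite graph $\Sigma$, the *skeleton*. The vertices of $\Sigma$ are replaced by disjoint connected graphs called *hubs*. Each edge is replaced by a *thread*: a path of positive length that joins a vertex of one hub to a vertex of the other and whose internal vertices are new. A thread includes its ends.

**Lemma 1.** *Let $G$ be built in this way.*

a. *A cycle not contained in a hub traverses an even number $m\ge4$ of threads. If $m=4$, they form a 4-cycle of $\Sigma$.*

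b. *A path joining two distinct hubs traverses a positive number of threads. This number is even exactly when the hubs are on the same side of $\Sigma$.*

c. *Let $\Sigma'$ be a complete bipartite subgraph of $\Sigma$ with at least two hubs on each side, and let $S$ consist of the vertices of its threads. Suppose that the threads of each 4-cycle of $\Sigma'$ lie on a closed walk in $G[S]$ of length at most $2k+1$. Then $S$ is a $k$-club.*

**Proof.** Internal vertices of threads have degree two. The cycles and paths in (a) and (b) therefore project to trails in $\Sigma$, which gives both statements. In (c), any two edges of $\Sigma'$ lie on a common 4-cycle. So any two vertices of $S$ lie on a closed walk in $G[S]$ of length at most $2k+1$. □

We reduce from 3-SAT [11]. Let $\varphi$ have variables $x_1,\dots,x_p$ and $q\ge1$ clauses. Put $A_i=\{x_i,\bar x_i\}$ and $A=\bigcup_iA_i$. Let $B_j$ be the set of literal occurrences in clause $j$, and let $B$ be the disjoint union of the $B_j$. Call $a\in A$ and $b\in B$ *compatible* unless $b$ is an occurrence of the negation of $a$.

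A *selection* is a subset of $A\cup B$ that meets every $A_i$ and every $B_j$ and contains no incompatible pair. A selection exists if and only if $\varphi$ is satisfiable.

### 2.2. Proof of Theorem 1 for even k

Let $k=2L$ with $L\ge2$.

**Construction 1**

1. Take a cycle $Q$ of length $4L$. Choose four of its edges $\alpha,\beta,\gamma,\delta$, in this cyclic order, separated by paths of length $L-1$. These paths are the *$Q$-threads*.
2. Form four clique hubs. The hub $H_\alpha$ consists of the ends of $\alpha$ and new vertices $c_1,\dots,c_q$. The hub $H_\beta$ consists of the ends of $\beta$ and new vertices $d_1,\dots,d_p$. The hub $H_\gamma$ consists of the ends of $\gamma$ and a new vertex $a_0$, and $H_\delta$ of the ends of $\delta$ and a new vertex $b_0$.
3. Make each element of $A\cup B$ a one-vertex hub. Using threads of length $L$, join each $b\in B_j$ to $c_j$ and to $a_0$, join each $a\in A_i$ to $d_i$ and to $b_0$, and join every compatible pair.
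4. Put $D=V(Q)\cup\{c_1,\dots,c_q,d_1,\dots,d_p\}$.

The skeleton has sides $\{H_\alpha,H_\gamma\}\cup A$ and $\{H_\beta,H_\delta\}\cup B$. Its only missing edges between the sides are the incompatible pairs.

The cycle $Q$ has diameter $k$. In $G[D]$, the largest distance from $c_j$ or $d_i$ to a vertex of $Q$ is exactly $k$, and the distance between $c_j$ and $d_i$ is $L+1\le k$. So $D$ is a $k$-club in which every $c_j$ and $d_i$ has eccentricity $k$.

An end of a $Q$-thread belongs to no other thread. Hence, along a cycle or along a path ending outside $Q$, each $Q$-thread traversed is followed by a hub edge. We count that edge with the thread, so that *every thread accounts for $L$ edges*.

By Lemma 1a, every cycle of length less than $4L=2k$ lies in a hub, and so spans a clique. Thus $G\in\mathcal A_{2k-1}$, and $G$ has no induced diamond and no hole shorter than $2k$.

**Claim 1.** *If $\varphi$ is satisfiable, then $D$ is not maximal.*

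**Proof.** Let $\Sigma'$ be induced by a selection together with $H_\alpha,H_\beta,H_\gamma,H_\delta$. The vertex set $S$ of its threads properly contains $D$.

Consider a 4-cycle of $\Sigma'$ containing $s$ of the hubs $H_\alpha,H_\gamma$ and $t$ of the hubs $H_\beta,H_\delta$. It has $st$ $Q$-threads, and each of these $s+t$ hubs can be crossed using at most one edge. If $st\ge1$, the resulting closed walk has length at most
$$4L-st+s+t\le4L+1.$$
If $t=0$, any threads of the cycle at $H_\gamma$ end at $a_0$, so only $H_\alpha$ can require an edge. The length is again at most $4L+1$. The case $s=0$ is symmetric. By Lemma 1c, $S$ is a $k$-club. □

**Claim 2.** *If a $k$-club $S$ properly contains $D$, then $S\cap(A\cup B)$ is a selection.*

**Proof.** We proceed in three steps.

(i) *The set $S$ meets $A\cup B\cup\{a_0,b_0\}$.* Otherwise the connected graph $G[S]$ consists of $G[D]$ with pendant paths attached at vertices $c_j$ or $d_i$. These vertices have eccentricity $k$ in $G[D]$, so no such path can be present, and $S=D$.

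(ii) *The set $S$ meets every $A_i$ and every $B_j$.* Suppose that $a\in S\cap(A\cup\{a_0\})$. A path in $G[S]$ of length at most $k$ from $c_j$ to $a$ traverses at least two threads, which account for $2L=k$ edges. It therefore cannot begin with a hub edge. It begins with a thread at $c_j$, which leads to $B_j$. So $S$ meets every $B_j$. Symmetrically, if $S$ meets $B\cup\{b_0\}$, then it meets every $A_i$. Together with (i), these two implications prove the statement.

(iii) *The set $S$ contains no incompatible pair.* A path joining such a pair traverses at least three threads, and so has length at least $3L>k$. □

This proves Theorem 1 for even $k$.

### 2.3. Proof of Theorem 1 for odd k

Let $k=2L+1$ with $L\ge1$. A *conflict* is a pair of occurrences of complementary literals. We may assume that there is a conflict, since otherwise $\varphi$ is satisfiable.

**Construction 2**

1. For each conflict $f$, create one-vertex hubs $y_f$ and $z_f$. Let $Z$ be the set of these vertices. Create also a clique hub $C=\{c_0,c_1,\dots,c_q\}$.
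2. Put $B_0=\{0\}$. For each $b\in B\cup B_0$, create a hub $K_b$ with vertices $t(b,z)$ for $z\in Z\cup\{*\}$. It is complete, except that the edge $t(b,y_f)\,t(b,z_f)$ is omitted for every conflict $f$ containing $b$.
3. Using threads of length $L$, join $t(b,z)$ to $z$ for every $b\in B\cup B_0$ and $z\in Z$. Likewise join $t(b,*)$ to $c_j$ for $b\in B_j$ and $0\le j\le q$.
4. Let $D$ consist of $C$ and the vertices of all threads at $K_0$, excluding $Z$.

The skeleton is complete bipartite, with the hubs $K_b$ forming one side. The graph $G[D]$ consists of the clique $K_0$, pendant paths of length $L-1$, and one path of length $L$ leading to the clique $C$. Its diameter is $(L-1)+1+(L+1)=k$.

Distinct threads have distinct ends in $K_b$, so every passage through $K_b$ uses a hub edge. By Lemma 1a, a cycle not contained in a hub has length at least $4L+2=2k$. Each hub is a complete graph minus a matching, and so contains no induced path on four vertices. Hence $G\in\mathcal A_{2k-1}$.

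**Claim 3.** *The formula $\varphi$ is satisfiable if and only if $D$ is not maximal.*

**Proof.** Given a satisfying assignment, choose one true occurrence in each clause. Let $\Sigma'$ consist of $C$, $Z$, $K_0$ and the hubs of the chosen occurrences. The vertex set $S$ of its threads contains these hubs and properly contains $D$.

A 4-cycle of $\Sigma'$ through $C$ needs one edge in $C$ and one in each of its two hubs $K_b,K_{b'}$. A 4-cycle through $y,z\in Z$ needs one edge in $K_b$, or two edges via $t(b,*)$ if $t(b,y)\,t(b,z)$ was omitted. The same holds for $K_{b'}$. The edge cannot have been omitted in both hubs, because $\{b,b'\}$ is not a conflict. Every such closed walk has length at most $4L+3=2k+1$, so $S$ is a $k$-club by Lemma 1c.

Conversely, let $S\supsetneq D$ be a $k$-club. Suppose that $S\cap Z=\emptyset$. Then some $w\in S\setminus D$ is adjacent to a vertex $c_j$ with $j\ge1$. Take $z\in Z$, and let $z^-\in D$ be its neighbor on the thread to $K_0$. In $G-Z$, every path from $w$ to $z^-$ passes through $c_0$ and has length at least $2+2L>k$. This is a contradiction, so $S$ meets $Z$.

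Since $4L>k$, a path of length at most $k$ between distinct hubs on the same side consists of exactly two threads and at most one hub edge. We use this fact three times. Call $b\in B$ *chosen* if $t(b,*)\in S$.

First, take such a path in $G[S]$ from $c_j$, $j\ge1$, to a vertex of $S\cap Z$. Its middle hub $K_b$ uses the one available hub edge, so its first thread starts at $c_j$. Thus every clause has a chosen occurrence.

Second, let $b$ be chosen and let $z\in Z$. Take such a path in $G[S]$ from $t(b,*)$ to $t(0,z)$. If its middle hub were $C$, it would use an edge of $C$ and an edge of $K_0$. If its middle hub were in $Z\setminus\{z\}$, it would use an edge of $K_b$ and an edge of $K_0$. So it passes through $z$, and $t(b,z)\in S$.

Finally, suppose that both members of a conflict $f=\{b,b'\}$ are chosen. Then $t(b,y_f)$ and $t(b',z_f)$ belong to $S$. A two-thread path between them uses at least two edges of $K_{b'}$ if its middle hub is $y_f$, and at least two edges of $K_b$ if its middle hub is $z_f$. With any other middle hub it uses an edge of each. This is a contradiction.

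The chosen occurrences can therefore all be made true, and $\varphi$ is satisfiable. □

This completes the proof of Theorem 1.

## 3. NP-completeness on bipartite graphs of girth 2k − 2

**Theorem 2.** *For every fixed $k\ge3$, $k$-CMT is NP-complete on bipartite graphs of girth at least $2k-2$.*

### 3.1. Odd k ≥ 5

Let $k=2L+1$ with $L\ge2$. We modify Steps 1 and 2 of Construction 1. Now $\alpha,\beta,\gamma,\delta$ are four equally spaced *vertices* of the cycle $Q$ of length $4L$, so the $Q$-threads have length $L$. The four hubs become *stars* with these centers. Their leaves are, respectively, the $c_j$, the $d_i$, $a_0$ and $b_0$. Steps 3 and 4 are unchanged.

The hub edges are exactly the edges with one end in $Q$, so a cycle uses an even number of them. It also uses an even number $m\ge4$ of threads, all of length $L$. Hence $G$ is bipartite with girth at least $4L=2k-2$. The set $D$ is again a $k$-club in which every $c_j$ and $d_i$ has eccentricity $k$.

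Define $s$ and $t$ as in Claim 1. If $st=0$, at most one hub of the 4-cycle requires edges, namely $H_\alpha$ or $H_\beta$, and it requires at most two. If $st\ge1$, each of the $s+t$ stars meets a $Q$-thread of the 4-cycle, and these $Q$-threads are consecutive. Hub edges are then needed only to enter and leave $Q$, at most once each. In both cases the closed walk has length at most $4L+2=2k$, so Claim 1 holds.

In Claim 2, step (i) is unchanged. For step (ii), a path from $c_j$ to $A\cup\{a_0\}$ that begins with $c_j\alpha$ must leave $Q$ by a second hub edge. It also traverses at least two threads, so its length is at least $2L+2>k$. The argument for $d_i$ is symmetric. Step (iii) holds because $3L>2L+1$. Thus $D$ has a proper extension if and only if $\varphi$ is satisfiable.

### 3.2. Even k

Let $k=2L$ with $L\ge2$. We add to $\varphi$ two variables that occur in no clause. If $\varphi$ is satisfiable, some selection then contains both a positive and a negative literal of $A$.

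**Construction 3**

1. Form a cycle $Q$ of length $4L-2$ from threads $\delta\alpha$ and $\alpha\beta$ of length $L$, and threads $\beta\gamma$ and $\gamma\delta$ of length $L-1$.
2. Form three star hubs: center $\alpha$ with leaves $c_1,\dots,c_q$; center $\beta$ with leaves $d_1,\dots,d_p$; and center $\delta$ with leaves $e_+,e_-$. A fourth hub is an edge $\gamma a_0$. Each element of $A\cup B$ is a one-vertex hub.
3. Using threads of length $L-1$, join each $b\in B_j$ to $c_j$. Likewise join each $a\in A_i$ to $d_i$, and to $e_+$ or $e_-$ according to its sign.
4. Using threads of length $L$, join each $b\in B$ to $a_0$, and join every compatible pair.
5. Let $D$ consist of $V(Q)$ and the leaves of the three stars.

The cycle $Q$ has diameter $k-1$, and $\alpha,\beta,\delta$ are pairwise within distance $k-2$ on it. So $D$ is a $k$-club whose leaves have eccentricity $k$.

Each hub has one *root*. On one side of the skeleton the roots are $\alpha$, $a_0$ and the elements of $A$. On the other they are $\beta$, $\delta$ and the elements of $B$. A thread of length $L$ joins two roots, and a thread of length $L-1$ has exactly one nonroot end. Every thread thus extends to a path of length $L$ between the roots of its hubs.

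Color the roots of the two sides $0$ and $L\bmod2$, respectively, and give each other hub vertex the color opposite to its root. This extends along the threads to a proper 2-coloring, so $G$ is bipartite.

A *short corner* is a pair of threads with a common nonroot end. Its other two ends are roots, and they form one of the following pairs:

- $\beta$ and $\delta$, if the common end is $\gamma$;
- two occurrences in one clause, if it is $c_j$;
- the two literals of one variable, if it is $d_i$;
- two literals of the same sign, if it is $e_+$ or $e_-$.

**Claim 4.**

a. *The girth of $G$ is $2k-2$.*

b. *Two distinct roots on the same side that do not form a listed pair are at distance at least $k$.*

c. *A path between roots on opposite sides that traverses more than one thread has length at least $k$.*

**Proof.** A 4-cycle of the skeleton has at most one short corner. Adjacent corners cannot both be short, because no thread has two nonroot ends. Opposite corners cannot both be short, because no pair of roots is listed twice. A cycle with four threads therefore has length at least $4L-2$. A cycle with six or more threads has length at least $6(L-1)\ge4L-2$. Since $Q$ has length $4L-2$, this proves (a).

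In (b), a path with two threads has length $2L$, and one with four or more has length at least $4(L-1)\ge2L$. In (c), the length is at least $3(L-1)$ and has the parity of $L$. So it is at least $3L-2\ge2L$. □

Suppose that $\varphi$ is satisfiable. Let $\Sigma'$ consist of the four hubs on $Q$ and a selection containing literals of both signs. The vertex set of its threads properly contains $D$ and contains the root of every hub of $\Sigma'$. Each 4-cycle gives a closed walk of length $4L=2k$ through its four roots. By Lemma 1c, $D$ is not maximal.

Conversely, let $S\supsetneq D$ be a $k$-club. The pendant path argument of Claim 2(i) shows that $S$ meets $A\cup B\cup\{a_0\}$. If $a\in S\cap(A\cup\{a_0\})$, then $d_G(\alpha,a)\ge k$ by Claim 4b. A shortest path in $G[S]$ from $c_j$ to $a$ thus avoids $\alpha$ and meets $B_j$. Similarly, if $b\in S\cap B$, a shortest path in $G[S]$ from $d_i$ to $b$ avoids $\beta$ and meets $A_i$. So $S$ meets every $A_i$ and every $B_j$.

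Let $b\in S\cap B$. By Claim 4b, a shortest path in $G[S]$ from $\gamma$ to $b$ avoids $\beta$ and $\delta$, so it begins with $\gamma a_0$. The remainder has length less than $k$, and by Claim 4c it is the thread from $a_0$ to $b$. Hence $S$ contains an internal vertex $w$ of this thread.

If $a\in A$ is incompatible with $b$, then both $a_0$ and $b$ are at distance at least $k$ from $a$, by Claim 4b,c. Therefore $d_G(a,w)>k$ and $a\notin S$. It follows that $S\cap(A\cup B)$ is a selection.

### 3.3. The case k = 3

Let $G=(V,E)$ have $n\ge3$ vertices, and write $N[v]$ for the closed neighborhood of $v$. We construct a bipartite graph $H$. For each $v\in V$, put a vertex $v'$ and a set $X_v$ on one side, and a vertex $v''$ and a set $Y_v$ on the other, where $|X_v|=|Y_v|=2n+1$.

Join $v'$ to $w''$ when $w\in N[v]$. Join $v'$ to all of $Y_v$, and $v''$ to all of $X_v$. For $v\ne w$, add all edges between $X_v$ and $Y_w$. Put
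$$W=\bigcup_{v\in V}(X_v\cup Y_v),\qquad \widehat T=W\cup\{v',v'':v\in T\}\quad\text{for }T\subseteq V.$$

**Lemma 2.** *The 3-clubs of $H$ containing $W$ are exactly the sets $\widehat T$, where $T$ is a possibly empty 2-club of $G$.*

**Proof.** In a bipartite graph, a set with at least two vertices on each side is a 3-club exactly when every two of its vertices on the same side have a common neighbor in it. By symmetry, it suffices to examine one side.

Two vertices of $\bigcup_vX_v$ have a common neighbor in $W$, since $n\ge3$. So do $v'$ and a vertex of $X_w$ with $w\ne v$. The only common neighbor of $v'$ and a vertex of $X_v$ is $v''$, so a 3-club containing $W$ has the form $\widehat T$. Finally, the common neighbors of distinct $v'$ and $w'$ are the vertices $z''$ with $z\in N[v]\cap N[w]$. Requiring such a $z\in T$ for all distinct $v,w\in T$ says that $T$ is a 2-club. □

The map $(G,D)\mapsto(H,\widehat D)$ thus reduces 2-CMT, which is NP-complete [2, Theorem 1], to 3-CMT on bipartite graphs. This completes the proof of Theorem 2.

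## 4. A polynomial time algorithm for finding maximal k-clubs

The algorithm of [2] adds one vertex at a time. We instead add a bounded form of the usual geodesic convex hull.

**Definition 3.** The *$h$-hull* of $U\subseteq V$ is the smallest superset $T$ of $U$ that contains every shortest path of $G$ of length at most $h$ with both ends in $T$.

The hull is computable in polynomial time. If $U$ induces a connected subgraph, so does its hull.

**Lemma 3.** *Suppose that $G$ has no induced diamond and no hole of length at most $k+h$. Then every $k$-club containing $U$ contains the $h$-hull of $U$.*

**Proof.** We first show by induction that every cycle of length at most $k+h$ spans a clique. If the cycle is not a triangle, it has a chord $xy$. This splits it into two shorter cycles, both spanning cliques. Two nonadjacent vertices from these cliques would induce a diamond with $x$ and $y$, so their union is a clique.

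Now consider two distinct induced paths with the same ends and total length at most $k+h$. Let $x$ be the last vertex of their common initial segment, and let $y$ be the next vertex of the first path that lies on the second. The two subpaths from $x$ to $y$ form a cycle, so $xy$ is an edge. This edge is a chord of one of the paths, a contradiction.

Finally, let $S$ be a $k$-club and let $u,v\in S$ satisfy $d_G(u,v)\le h$. A shortest $u$–$v$ path in $G$ and a shortest one in $G[S]$ are both induced, and their total length is at most $k+h$. They therefore coincide. So $S$ is its own $h$-hull. □

**Theorem 3.** *Let $k\ge2$, and let $G$ have no induced diamond and no hole of length less than $2k$. Suppose that at least one of the following holds:*

(i) *$G$ has no hole of length $2k$;*

(ii) *$G$ has no induced asymmetric partitionable cycle on exactly $2k+1$ vertices.*

*Then a maximal $k$-club containing a given nonempty $k$-club $D$ can be found in polynomial time.*

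**Proof.** Put $h=k$ in case (i) and $h=k-1$ in case (ii). For each $v\notin D$ with a neighbor in $D$, let $T_v$ be the $h$-hull of $D\cup\{v\}$. We show that if $D$ is not maximal, then some $T_v$ is a $k$-club. Replacing $D$ by such a set at most $n$ times proves the theorem.

Let $S\supsetneq D$ be a $k$-club. It contains a vertex $v\notin D$ with a neighbor in $D$. By Lemma 3, $T=T_v$ is contained in $S$, so $T$ is a $k$-clique. In case (i), the definition of the hull now shows that $T$ is a $k$-club.

In case (ii), suppose that $T$ is not a $k$-club. Since $G[T]$ is connected, it has a shortest path $P$ of length exactly $k+1$, say from $x$ to $y$. We have $d_G(x,y)=k$, because a shorter geodesic would lie in $T$. Let $R$ be a shortest $x$–$y$ path in $G$. If an internal vertex of $R$ belonged to $T$, both resulting subpaths would lie in $T$, contradicting $d_{G[T]}(x,y)=k+1$. So $P$ and $R$ are internally disjoint. Their vertices induce an asymmetric partitionable cycle on $2k+1$ vertices, contrary to (ii). □

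**Corollary 1.** *For $k\ge2$, $k$-CMT is polynomial on graphs of girth at least $2k+1$, and on bipartite graphs of girth at least $2k$.*

**Proof.** Apply cases (i) and (ii), respectively. □

Thus Theorem 2 is best possible unless P = NP. So is the second statement of Theorem 1: in that class, forbidding the asymmetric partitionable cycles of either order $2k$ or order $2k+1$ makes the problem polynomial.

## 5. Maximum k-clubs near the girth threshold

**Theorem 4.** *For every fixed $k\ge3$, the maximum $k$-club problem is NP-hard on bipartite graphs of girth at least $4\lfloor k/2\rfloor$.*

**Proof.** The case $k=3$ is known [5] and also follows from Lemma 2. The vertices of each $X_v$ or $Y_v$ have identical neighborhoods, so a maximum 3-club of $H$ contains all or none of each such set. Only $2n$ vertices lie outside the 3-club $W$, so a maximum 3-club contains $W$. Hence $\bar\omega_3(H)=|W|+2\bar\omega_2(G)$, and computing $\bar\omega_2$ is NP-hard [3,4].

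Now let $L=\lfloor k/2\rfloor\ge2$. It is NP-hard to compute the largest number $e^*$ of edges in a complete bipartite subgraph of a bipartite graph $F$ [12]. Let $F$ have $\nu$ vertices and at least one edge. Replace each vertex by $N=3\nu$ copies, joining copies of adjacent vertices. The optimum becomes $N^2e^*$. Then replace every edge by a thread of length $L$, and call the ends of the threads *branch vertices*. The resulting graph $G$ is bipartite with girth at least $4L$. Lemma 1c gives $\bar\omega_k(G)\ge(L-1)N^2e^*$.

Let $S$ be a $k$-club. If it has no branch vertex, then $|S|\le L-1$. Otherwise, since $3L>k$, any two of its branch vertices on opposite sides are joined by a thread contained in $S$. So $S$ contains at most $N^2e^*$ whole threads. Its other nonbranch vertices lie on pendant paths of $G[S]$ attached at branch vertices.

Two branch vertices on the same side cannot both carry such paths, because $2L+2>k$. The pendant paths therefore contain at most $(L-1)N\nu$ further vertices. Adding at most $N\nu$ branch vertices gives
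$$\bar\omega_k(G)\le(L-1)N^2e^*+LN\nu<(L-1)N^2(e^*+1).$$
Thus $\bar\omega_k(G)$ determines $e^*$. □

For the algorithms we use four classical facts. A *generalized $m$-gon* is a bipartite graph of diameter $m$ and girth $2m$. It is *thick* if its minimum degree is at least 3.

- **(F1)** A finite graph of diameter $k\ge3$ and girth $2k+1$ is a cycle. Singleton [13] proved that it is regular, and Bannai and Ito [14] and Damerell [15] excluded degrees above two.
- **(F2)** A generalized $k$-gon either is a union of internally disjoint paths of length $k$ with the same ends, or arises from a thick generalized $m$-gon, where $m\ge2$ divides $k$, by replacing each edge with a path of length $k/m$. See [16] and [17, Section 5.6].
- **(F3)** A finite thick generalized $m$-gon has $m\in\{2,3,4,6,8\}$ [18]. For $m=3$ it is the incidence graph of a projective plane.
- **(F4)** A finite projective plane with a proper subplane of order $r$ has order at least $r^2$ [19].

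**Theorem 5.** *Let $k\ge3$ be fixed. A maximum $k$-club can be found*

a. *in polynomial time on graphs of girth at least $2k+1$;*

b. *in polynomial time on bipartite graphs of girth at least $2k$, if $\gcd(k,6)=1$;*

c. *in time $n^{O(\log\log n)}$ on bipartite graphs of girth at least $2k$, if $k\equiv3\pmod6$.*

**Proof.** We list $k$-clubs so that every $k$-club $S$ is contained in a listed one, and return the largest.

If $G[S]$ is a tree, then $S$ lies within distance $\lfloor k/2\rfloor$ of a vertex or, when $k$ is odd, of an edge. The corresponding balls in $G$ are $k$-clubs, and we list them all. Assume from now on that $G[S]$ contains a cycle. Its girth is then at most twice its diameter plus one.

In (a), $G[S]$ must have diameter $k$ and girth $2k+1$. By (F1), it suffices to test all sets of $2k+1$ vertices.

In (b) and (c), $G[S]$ is a generalized $k$-gon. For every pair at distance $k$ in $G$, list the union of all shortest paths between them. This union is a $k$-club, since any two of its vertices lie on a closed walk of length $2k$ within it. By the girth assumption, every path of length at most $k$ is a shortest path. These unions therefore cover the first alternative in (F2). As $k$ is odd, (F3) permits the second alternative only with $m=3$. This proves (b).

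For (c), it remains to treat the case in which $G[S]$ is the incidence graph of a projective plane $\Pi$, with edges replaced by threads of length $k/3$. We use the generating argument from Miller's isomorphism test for planes [20]. Four points, no three collinear, generate a subplane of order at least 2 under joins and intersections. While this subplane is proper, add a point outside it. By (F4), each addition at least squares the order. Hence a set $U$ of at most $4+\log_2\log_2n$ points generates $\Pi$.

By Lemma 3, the $(k-1)$-hull of $U$ is contained in $S$. Two points of $\Pi$ are joined through their common line by a path of length $2k/3\le k-1$, and dually for two lines. These are shortest paths of $G$. The hull is therefore closed under joins and intersections, and so contains every point and line of $\Pi$. Every thread lies on one of these paths, so the hull equals $S$.

We compute the hulls of all sets of at most $4+\log_2\log_2n$ vertices and list those that are $k$-clubs. This proves (c). □

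For even $k\ge4$, Theorems 4 and 5a give the exact threshold in general graphs: the maximum $k$-club problem is NP-hard for girth at least $2k$ and polynomial for girth at least $2k+1$.

## 6. Conclusion

For fixed $k\ge3$, the bound $2k+1$ in the tractability result of [2] cannot be replaced by $2k-1$ unless P = NP. The threshold for maximality testing is determined exactly for girth in bipartite graphs and, when $k$ is even, for hole length in diamond-free graphs. For even $k\ge4$, bipartite graphs of girth at least $2k$ separate the two problems: maximal $k$-clubs can be found in polynomial time, while finding maximum ones is NP-hard.

We have not determined the complexity of $k$-CMT on all of $\mathcal A_{2k}$ for $k\ge3$, since Theorem 3 covers only its members without induced diamonds and holes of length 4. Nonbipartite graphs of girth $2k-1$ or $2k$ also remain open for $k$-CMT, and for the maximum problem when $k$ is odd. Finally, we do not know whether the running time in Theorem 5c can be made polynomial.

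## References

[1] R.J. Mokken, Cliques, clubs and clans, Quality and Quantity 13 (1979) 161–173.

[2] F. Mahdavi Pajouh, B. Balasundaram, On inclusionwise maximal and maximum cardinality k-clubs in graphs, Discrete Optimization 9 (2012) 84–97.

[3] J.M. Bourjolly, G. Laporte, G. Pesant, An exact algorithm for the maximum k-club problem in an undirected graph, European Journal of Operational Research 138 (2002) 21–28.

[4] B. Balasundaram, S. Butenko, S. Trukhanov, Novel approaches for analyzing biological networks, Journal of Combinatorial Optimization 10 (2005) 23–39.

[5] Y. Asahiro, E. Miyano, K. Samizo, Approximating maximum diameter-bounded subgraphs, in: LATIN 2010, LNCS 6034, Springer, 2010, pp. 615–626.

[6] A. Schäfer, Exact algorithms for s-club finding and related problems, Diplomarbeit, Friedrich-Schiller-Universität Jena, 2009.

[7] S. Hartung, C. Komusiewicz, A. Nichterlein, O. Suchý, On structural parameterizations for the 2-club problem, Discrete Applied Mathematics 185 (2015) 79–92.

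[8] P.A. Golovach, P. Heggernes, D. Kratsch, A. Rafiey, Finding clubs in graph classes, Discrete Applied Mathematics 174 (2014) 57–65.

[9] S. Shahinpour, S. Butenko, Algorithms for the maximum k-club problem in graphs, Journal of Combinatorial Optimization 26 (2013) 520–554.

[10] Kernelization of 2-Club Cluster Edge Deletion: the role of short cycles, preprint, arXiv:2612.35164, 2026.

[11] M.R. Garey, D.S. Johnson, Computers and Intractability, W.H. Freeman, 1979.

[12] R. Peeters, The maximum edge biclique problem is NP-complete, Discrete Applied Mathematics 131 (2003) 651–654.

[13] R.R. Singleton, There is no irregular Moore graph, American Mathematical Monthly 75 (1968) 42–43.

[14] E. Bannai, T. Ito, On finite Moore graphs, Journal of the Faculty of Science, University of Tokyo, Section IA 20 (1973) 191–208.

[15] R.M. Damerell, On Moore graphs, Proceedings of the Cambridge Philosophical Society 74 (1973) 227–236.

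[16] A. Yanushka, On order in generalized polygons, Geometriae Dedicata 10 (1981) 451–458.

[17] C. Godsil, G. Royle, Algebraic Graph Theory, Springer, 2001.

[18] W. Feit, G. Higman, The nonexistence of certain generalized polygons, Journal of Algebra 1 (1964) 114–131.

[19] R.H. Bruck, Difference sets in a finite group, Transactions of the American Mathematical Society 78 (1955) 464–481.

[20] G.L. Miller, On the $n^{\log n}$ isomorphism technique, in: Proceedings of the 10th ACM Symposium on Theory of Computing, 1978, pp. 51–58.
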